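# How Many Winners Can One Bid Change? The Sensitivity of Greedy Allocation in Combinatorial Cloud Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posted-price cloud auctions ration virtual machines (VMs) greedily: users are examined in an order independent of their bids, and each is served if its bundle still fits. We determine how many outcomes one user can change. With $m$ VM types, supplies at most $K$ and requests of at most $q$ instances per type, the worst case is exactly $D=1+\sum_{i=1}^m\min\{K,qF_i\}$, where $F_i$ is the $i$th Fibonacci polynomial evaluated at $q$. Under a random order, the worst-case expectation is $\Theta(D^{1-1/K})$, with absolute constants. The upper bound comes from a general theorem: inserting a hyperedge into a uniform hypergraph changes the random greedy maximal independent set in at most one vertex in expectation. This extends the theorem of Censor-Hillel, Haramaty and Karnin for graphs, with the same constant. As an application, we show that the auction DPCA does not meet its stated privacy guarantee, and we find its true guarantee up to a constant factor.

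## 1 Introduction

A cloud provider that posts a unit price for each VM type may face more demand than it can serve. A simple remedy is to order the users without looking at their bids and to serve each one whose bundle is still available. Ni *et al.* [1] combine this greedy rule with the exponential mechanism [2] in their differentially private combinatorial cloud auction (DPCA).

The privacy proof in [1] assumes that one bid moves the revenue by at most the price of one bundle. However, a winner displaces later users, their bundles become available to still later users, and those users displace others in turn. We ask how large this cascade can be, and how much a random order damps it.

Let $F_0=0$, $F_1=1$ and $F_{i+1}=qF_i+F_{i-1}$, and define
$$c_i=\min\{K,qF_i\},\qquad D=D(m,K,q)=1+\sum_{i=1}^m c_i .$$
For large supplies $D=F_m+F_{m+1}$, which is exponential in $m$ even when $q=1$. We prove the following.

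- **Fixed order.** The largest number of outcomes that one user can change is exactly $D$ (Theorem 1).
- **Hypergraphs.** Suppose all edges have at most $K+1$ vertices. Inserting an edge of size $K$ or $K+1$ changes the random greedy independent set in at most one vertex in expectation. Deleting a vertex causes $s$ or more changes with probability at most $2s^{-1/K}$, whatever the size and degrees of the hypergraph (Theorem 2 and Corollary 1).
- **Random order.** The largest expected number of changed outcomes is $\Theta(D^{1-1/K})$, uniformly in $m$, $K$ and $q$ (Theorem 3).
- **Privacy.** With nominal budget $\epsilon$, DPCA has true privacy level $\Theta(\epsilon D/(mq))$. For constant privacy parameters, every private pricing rule for a fixed greedy order loses revenue proportional to $D$ (Theorems 4 and 5).

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat fixed and random orders, Section 6 treats private pricing, and Section 7 concludes.

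## 2 Related Work

McSherry and Talwar [2] introduced private pricing for goods in unlimited supply, where buyers do not displace each other. DPCA [1] applies their method under supply constraints. Hsu *et al.* [3] and Huang and Zhu [4] handle limited supply through noisy price updates, and our lower bounds do not concern their allocation rules.

The closest result to ours is due to Censor-Hillel *et al.* [5]. They proved that changing one edge or vertex of a graph changes its random greedy maximal independent set in at most one vertex in expectation. This covers the case $K=1$ of our question. Random greedy was later used for dynamic algorithms [6], [7] and for algorithms of low sensitivity [8]. Dalirrooyfard *et al.* [9] bounded related quantities in graphs by supermartingales. The exchange step in our Theorem 2 uses the symmetry behind [5] and [9]: a vertex that can block many others can also be blocked by them. The insertion step, which handles larger edges, is what we add.

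For hypergraphs, Bennett and Bohman [10] studied the size of the random greedy independent set under regularity assumptions. Bakhshan *et al.* [11] studied parallel greedy packing with capacities. We know of no earlier extension of [5] to hypergraphs or to bundles with supplies above one. Fibonacci numbers are also extremal for inverses of triangular 0/1 matrices [12], a linear counterpart of the construction in Section 4.

## 3 Technical Preliminaries

### 3.1 Cloud Auction Model

There are $m$ VM types with integer supplies $K_i\le K$. Each user requests a bundle in $\{0,\dots,q\}^m$, where $1\le q\le K$. The number of users is unrestricted. A set of users is *feasible* if its total request is within the supplies. The *greedy rule* scans the users in order and accepts each one that keeps the winner set feasible.

Fix a user $x$. *Run 1* applies the rule to all users, and *run 0* applies it in the same order without $x$. A user is *changed* if it wins in exactly one run. We write $X$ for the number of changed users, counting $x$ if it wins.

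In DPCA, unit bids and unit prices lie in $\Pi=\{0,\dots,V\}$, the lowest price being $0$ as in the experiments of [1]. At a price vector $\rho\in\Pi^m$, the *candidates* are the users whose total bid covers the price of their bundle. A string $r$, fixed before the auction, gives an order of the users for each $\rho$. The greedy rule is applied to the candidates, and $REV(\mathbf B,\rho)$ is the winners' total payment on bid profile $\mathbf B$. DPCA selects $\rho$ with probability proportional to
$$\exp\Big(\frac{\epsilon\, REV(\mathbf B,\rho)}{2mqV}\Big).\tag{1}$$

### 3.2 A Cascade Example

Take $m=6$, $q=10$ and all supplies equal to $100$. These values lie within the experimental ranges of [1]. First come nine users who each request ten instances of type 1, and then $x$ with the same request. Last come ten users who each request one instance of type 1 and ten of every other type. Everyone bids $V$ per instance.

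At prices $(V,\dots,V)$, the revenue is $100V$ with $x$ and $600V$ without $x$. Formula (1) is calibrated for a change of at most $60V$.

### 3.3 Privacy and Hypergraph Concepts

**Definition 1.** Two profiles are *neighbors* if they differ in one user's request and bid. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* if
$$\Pr[\mathcal M(\mathbf B)\in S]\le e^{\epsilon}\Pr[\mathcal M(\mathbf B')\in S]+\delta$$
for all neighbors $\mathbf B,\mathbf B'$ and all sets $S$.

If a score $Q$ differs by at most $\Delta$ between neighbors, then sampling with probability proportional to $\exp(\lambda Q)$ is $(2\lambda\Delta,0)$-differentially private [2].

**Definition 2.** A set of vertices of a hypergraph is *independent* if it contains no edge. The greedy rule scans the vertices in order and accepts each one that keeps the accepted set independent.

An auction is the special case whose edges are the minimal infeasible sets. These have at most $K+1$ members. Indeed, every member requests the overloaded type, and removing any one member leaves a total request of at most $K$ for that type. Removing $x$ from the auction has the same effect as inserting the edge $\{x\}$.

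**Lemma 1.** *An independent set $W$ is the greedy output if and only if every $y\notin W$ lies in an edge whose other vertices belong to $W$ and precede $y$.*

*Proof.* The greedy output has this property. Conversely, if $W$ has it, induction along the order shows that the rule accepts exactly the vertices of $W$. ∎

## 4 Sensitivity under a Fixed Order

### 4.1 Rationale

Suppose $N$ users have won in one run only. Together they can use up $qN$ instances of a fresh type, and so keep out $qN$ users who win in the other run. Alternating between the runs gives the Fibonacci recurrence. We construct this cascade and then prove that none is larger.

### 4.2 Detailed Construction

Put $L=\max_{1\le k\le m}(m-k+1)c_k$.

**Lemma 2.**

*(a) There is an ordered instance with $X=D$.*

*(b) For each $k\le m$ there is an ordered instance in which types $1,\dots,k-1$ sell out in both runs, while each of the types $k,\dots,m$ has supply $c_k$, sells out in one run and is unused in the other. The run is the same for all these types.*

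*(c) $L\ge (D-1)/3$.*

*Proof.* (a) Set $K_i=c_i$. The users arrive in groups $G_0=\{x\},G_1,\dots,G_m$, with $|G_i|=c_i$ for $i\ge1$. Each user of $G_i$ requests one instance of type $i$. The users of $U_i=G_{i-1}\cup G_{i-3}\cup\cdots$ together request exactly $c_i$ instances of type $i$, at most $q$ each. There are no other requests.

This requires $q|U_i|\ge c_i$. If $i\ge2$ and $c_{i-1}=K$, then $|U_i|\ge K$. Otherwise $c_l=qF_l$ for all $1\le l<i$, and the recurrence gives $|U_i|=F_i$.

The even groups together use every type exactly to its supply, and so do the odd groups. Moreover, $U_i$ precedes $G_i$ and blocks it whenever $U_i$ wins. By Lemma 1, the even groups win in run 1 and the odd groups win in run 0. All $D$ users are changed.

(b) Keep only $G_0,\dots,G_{k-1}$ and their requests for types below $k$. Give each remaining type supply $c_k$, and let $U_k$ request all of it. The argument of (a) applies.

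(c) Let $k$ be the first index with $c_k=K$, or $k=m$ if there is none. Then $\sum_{i\ge k}c_i\le L$. If $k\ge2$, the inequality $F_{i+2}\ge2F_i$ gives $\sum_{i<k}c_i\le4c_{k-1}\le2L$. ∎

In both constructions, all supplies can be raised to $K$ by placing users at the front who take the added instances. This preserves the differences between the runs.

### 4.3 Analysis

**Theorem 1.** *For every instance and order, $X\le D$, and this bound is attained. Moreover, if $s_i^b$ is the number of instances of type $i$ sold in run $b$, then $\sum_i|s_i^1-s_i^0|\le D-1$.*

*Proof.* If $x$ loses in run 1, the runs agree, so assume that it wins. Charge every other changed user to a type whose remaining supply is too small for it in the run where it loses. Number the charged types $1,\dots,k$ in order of their first charge, and the other types $k+1,\dots,m$. Let $n_i$ be the number of charges to type $i$.

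Let $\mu_i$ be the larger of the two remaining supplies of type $i$. It never increases during the scan. Suppose a user requesting $s$ instances of type $i$ is charged to it. The remaining supplies $\alpha$ in its winning run and $\beta$ in its losing run satisfy $\beta<s\le\alpha$. They become $\alpha-s$ and $\beta$, so every charge lowers $\mu_i$ by at least one. In particular, $n_i\le K$.

Let $Y_i$ consist of $x$ and all users charged to types $1,\dots,i$. We prove by induction on $i\le k$ that
$$|Y_i|\le F_i+F_{i+1},\quad\text{and each run has at most }F_{i+1}\text{ winners in }Y_i.\tag{2}$$
This holds for $i=0$. Suppose the first user charged to type $i$ wins in run $b$, and take $\alpha,\beta,s$ at that moment. Let $P$ and $N$ count the members of $Y_{i-1}$ that win in runs $b$ and $1-b$, respectively.

All earlier changed users lie in $Y_{i-1}$, so $0<\alpha-\beta\le qN$. Hence $N\ge1$, $\alpha-s\le qN-1$ and $\beta\le q-1$. After this first charge we therefore have $\mu_i\le qN-1$, which gives
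$$n_i\le qN\le qF_i .$$
It follows that $|Y_i|\le F_{i-1}+F_i+qF_i=F_i+F_{i+1}$.

Run $1-b$ has only $\beta$ instances of type $i$ left, so it has at most $N+\beta\le qN$ winners in $Y_i$. Run $b$ has at most $P+qN$. Both numbers are at most
$$P+qN=|Y_{i-1}|+(q-1)N\le F_{i-1}+qF_i=F_{i+1}.$$
This proves (2). It also shows that $n_i\le c_i$, so $X\le D$. Lemma 2(a) gives equality.

For $i\le k$, the difference $|s_i^1-s_i^0|$ is at most the final value of $\mu_i$, which is at most $c_i$. For $i>k$, (2) bounds it by $\min\{K,qF_{k+1}\}\le c_i$. Summing completes the proof. ∎

## 5 Improvement under a Random Order

From now until Section 6 the order is uniformly random. When convenient, we generate it by independent uniform arrival times in $[0,1]$.

### 5.1 Upper Bound

**Theorem 2.** *Let $H$ be a hypergraph on $n$ vertices whose edges have at most $j+1$ vertices, and let $f$ be a set of $j\ge1$ vertices. Run the greedy rule on $H$ and on $H\cup\{f\}$ in the same random order. The probability $p_t$ that the $t$th vertex is accepted in exactly one run satisfies*
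$$p_t\le\binom{t-1}{j-1}\Big/\binom nj .$$
*Hence the two outputs differ in at most one vertex in expectation.*

Equality holds when $H$ has no edges. For graphs, the cases $j=1$ and $j=2$ give the vertex and edge bounds of [5].

*Proof.* For a sequence $\sigma$ of distinct vertices, let $A_0(\sigma)$ and $A_1(\sigma)$ be the sets that the two runs accept on $\sigma$. A vertex $y\notin\sigma$ is *available* in run $b$ at $\sigma$ if that run would accept it next. Call $y$ *free*, *split* or *dead* at $\sigma$ if it is available in two, one or no runs. An unavailable vertex stays unavailable as $\sigma$ is extended.

Let $S_t$ be the set of sequences $\sigma y$ of length $t$ with $y$ split at $\sigma$. Then
$$p_t=\frac{|S_t|}{n(n-1)\cdots(n-t+1)}.$$
The runs agree until the last vertex of $f$ arrives. So $p_t=0$ for $t<j$, and $p_j\le1/\binom nj$.

Fix $t$ with $j\le t<n$, and consider $\sigma wy\in S_{t+1}$. The vertex $y$ is not dead at $\sigma$. If $y$ is free at $\sigma$, then $w$ is not dead there, because a dead vertex changes neither run. So $S_{t+1}$ falls into three classes:

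1. $y$ is split at $\sigma$;
2. $y$ is free and $w$ is split at $\sigma$;
3. both $y$ and $w$ are free at $\sigma$.

*(a) Exchange.* Map a sequence of class 1 to the pair $(\sigma y,w)$, and a sequence of class 2 to the pair $(\sigma w,y)$. Each map is injective, and each image consists of a member of $S_t$ and a vertex not in it.

The two images are disjoint. If $(\sigma u,v)$ comes from class 1, then $u$ is split at $\sigma v$. Suppose it comes from class 2. Then $u$ is available at $\sigma$ in only one run $b$, and accepting it makes the free vertex $v$ unavailable in that run. Thus $A_b(\sigma)\cup\{u,v\}$ contains an edge of run $b$. Since $A_b(\sigma v)=A_b(\sigma)\cup\{v\}$, the vertex $u$ is dead at $\sigma v$.

Classes 1 and 2 therefore contain at most $(n-t)|S_t|$ sequences in total.

*(b) Insertion.* Let $Q$ be the size of class 3, and let $\sigma wy$ belong to it. Insert $w$ into $\sigma$ at any of the $t$ possible positions, obtaining $\sigma'$. In each run $b$, the set $A_b(\sigma)\cup\{w\}$ is independent, and every vertex rejected on $\sigma$ still follows the vertices that blocked it. By Lemma 1,
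$$A_b(\sigma')=A_b(\sigma)\cup\{w\}=A_b(\sigma w).\tag{3}$$
Hence $\sigma'y\in S_{t+1}$. The pair $(\sigma'y,w)$ determines both the original sequence and the position, so we obtain $tQ$ distinct pairs.

We claim that each $\sigma'y\in S_{t+1}$ occurs in at most $j-1$ of these pairs. Let $b$ be the run in which $y$ is unavailable at $\sigma'$. Fix an edge $e\ni y$ of that run with $e\setminus\{y\}\subseteq A_b(\sigma')$. Consider any pair $(\sigma'y,w)$ obtained above. By (3), $w$ is accepted in both runs on $\sigma'$. Also $w\in e\setminus\{y\}$, because $y$ was free at $\sigma$.

If $e=f$, this leaves at most $j-1$ choices of $w$. Otherwise $e$ is an edge in both runs. As $y$ is available in run $1-b$, some vertex of $e\setminus\{y\}$ is not accepted in that run, and so cannot be $w$. This leaves at most $|e|-2\le j-1$ choices. The claim follows, and $tQ\le(j-1)|S_{t+1}|$.

*(c) Recurrence.* Steps (a) and (b) give
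$$|S_{t+1}|\le(n-t)|S_t|+\frac{j-1}{t}|S_{t+1}|,\qquad\text{that is,}\qquad p_{t+1}\le\frac{t}{t-j+1}\,p_t .$$
The bound on $p_t$ follows by induction. Finally, $\sum_{t=j}^n\binom{t-1}{j-1}=\binom nj$. ∎

Smaller edges are handled by padding.

**Corollary 1.** *Let all edges of $H$ have at most $K+1$ vertices. Let $X$ be the number of vertices changed by inserting an edge $f$ of size $j\le K$. Then, for all $s\ge1$,*
$$\mathbb E\min\{X,s\}\le2s^{1-j/K},\qquad\text{and hence}\qquad\Pr[X\ge s]\le2s^{-j/K}.$$

*Proof.* Add $K-j$ isolated vertices, and let $f'$ consist of these vertices and $f$. Let $T$ be the last arrival time in $f$. Given the arrival times of the original vertices, all new vertices arrive before $T$ with probability $T^{K-j}$. On that event, inserting $f'$ has exactly the same effect as inserting $f$. Theorem 2 applied to $f'$ therefore gives $\mathbb E[XT^{K-j}]\le1$. For $0<\tau\le1$,
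$$\mathbb E\min\{X,s\}\le s\Pr[T\le\tau]+\tau^{j-K}\,\mathbb E[XT^{K-j}]\le s\tau^j+\tau^{j-K}.$$
Take $\tau=s^{-1/K}$. ∎

The exponent is optimal. Consider a *star* of $M$ edges of size $K+1$ that pairwise meet only in a center. With $\tau=(2M)^{-1/K}$, the center is accepted with probability at least
$$\tau(1-M\tau^K)\ge\tfrac14M^{-1/K}.\tag{4}$$
When accepted, it blocks one vertex in each of its edges. Take $j$ disjoint stars and let $f$ be the set of their centers. Then $\mathbb EX\ge4^{-j}M^{1-j/K}$. So for fixed $j\le K$, the worst-case expectation on $n$ vertices is $\Theta(n^{1-j/K})$.

### 5.2 Matching Lower Bound

The cascade of Section 4 needs its groups to arrive in order, which is very unlikely. We replace each group by a large pool of identical users. The supplies are chosen so that the types sell out in order, in disjoint time windows.

#### 5.2.1 Construction Details

Let $k\le m\le K$, and choose multipliers $q_1,\dots,q_k\in\{1,\dots,q\}$. Put $I_l=\{i:1\le i<l,\ l-i\text{ odd}\}$, and define
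$$d_1=q_1,\qquad d_l=q_l\sum_{i\in I_l}d_i\quad(2\le l\le k).$$
This sequence is nondecreasing, and $d_{l+3}\ge d_{l+2}+d_l\ge2d_l$. Consequently,
$$\sum_i\frac1{d_i}\le6,\qquad\sum_{i\le l}d_i\le6d_l,\qquad d_i\le2^{1-(l-i)/3}d_l\quad(i\le l).\tag{5}$$

*(a) Windows.* Let $\ell_i=1/(256(k-i+1)^2)$, $\theta_0=1/128$ and $\theta_i=\theta_{i-1}+\ell_i$. Then $\theta_k\le1/64$.

*(b) Pools.* Pool $i\le k$ has $N_i=16d_i/\ell_i^2$ users. Each requests one instance of type $i$, and $q_l$ instances of every type $l\le k$ with $i\in I_l$. User $x$ requests $q_1$ instances of type 1 and nothing else.

*(c) Supplies.* Let $a_i=\lceil N_i(\theta_{i-1}+\ell_i/4)\rceil$. Since $1+d_i\le N_i\ell_i/2$, we have
$$a_i+d_i\le N_i(\theta_i-\ell_i/4).$$
For $b\in\{0,1\}$, set $z_i^b=a_i+d_i$ if $i+b$ is odd, and $z_i^b=a_i$ otherwise. Define
$$K_1=z_1^b+bq_1,\qquad K_l=z_l^b+q_l\sum_{i\in I_l}z_i^b\quad(2\le l\le k).\tag{6}$$
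By the definition of $d_l$, these values do not depend on $b$.

For $i<l$, (5) and $q_ld_{l-1}\le d_l$ give $q_ld_i\le8\cdot2^{-(k-i)/3}d_k$. As $N_i=2^{20}(k-i+1)^4d_i$, we obtain
$$K_l\le N_l+q_l\sum_{i<l}N_i\le Cd_k,\qquad C=2^{23}\sum_{h\ge0}(h+1)^42^{-h/3}.$$
We require $Cd_k\le K/2$. Then all $K_l$ and $N_l$ with $l\le k$ are at most $K/2$.

*(d) Output types.* Each of the types $k+1,\dots,m$ has supply $K$. It has $K$ *own users*, who each request one instance of it and nothing else. Every user of pool $k$ also requests one instance of each output type.

#### 5.2.2 Analysis

Call the arrival times of the users other than $x$ *good* if both conditions below hold.

- Each pool $i$ has at most $a_i$ arrivals by time $\theta_{i-1}$, and at least $a_i+d_i$ arrivals by time $\theta_i$.
- For each output type, at most $K/2$ own users arrive by time $\theta_k$.

**Lemma 3.** *The times are good with probability at least $1/2$. If they are good and $x$ arrives before $\theta_0$, then $x$ wins and at least $(m-k+1)d_k$ other users are changed.*

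*Proof.* Each count for pool $i$ is binomial with variance at most $N_i/64$. To violate its condition, it must deviate from its mean by at least $N_i\ell_i/4$. By Chebyshev's inequality this has probability at most $1/(64d_i)$, and by (5) these probabilities sum to less than $1/4$. Each output type fails with probability at most $2^K64^{-K/2}=4^{-K}$. There are at most $K$ output types, so they contribute at most $1/4$.

Now suppose the times are good and $x$ arrives before $\theta_0$. Let $W^b$ contain the first $z_i^b$ users of each pool $i$, the first $K-z_k^b$ own users of each output type, and $x$ if $b=1$. By (6), $W^b$ uses every type exactly to its supply.

A user of pool $i$ outside $W^b$ arrives after $\theta_{i-1}$, and hence after every member of $W^b$ that requests type $i$. An own user outside $W^b$ arrives after $\theta_k$, because $z_k^b\le K/2$. It too follows every member of $W^b$ that requests its type. By Lemma 1, $W^b$ is the output of run $b$. The sets $W^0$ and $W^1$ differ in $d_k$ users of pool $k$, and in $d_k$ own users of each output type. ∎

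**Theorem 3.** *There is an absolute constant $\gamma>0$ such that, for all $m\ge1$ and $1\le q\le K$,*
$$\gamma D^{1-1/K}\le\sup\mathbb EX\le2D^{1-1/K},$$
*where the supremum is over all instances and users $x$.*

*Proof.* The upper bound follows from Theorem 1 and Corollary 1 with $f=\{x\}$ and $s=D$. For the lower bound we distinguish three cases. All implied constants are absolute, and we use $D\le2mK$.

*Case 1 ($K<14C$).* Give every type supply $K$ and $K$ own users, and let $x$ request one instance of each type. This is a star, so (4) gives $\mathbb EX\ge m^{1-1/K}/4$. Here $D=O(m)$.

*Case 2 ($K\ge14C$ and $m\le K$).* Let $\kappa=\lfloor K/(14C)\rfloor\ge1$. Let $d_l^*$ be the sequence obtained when all multipliers equal $q$. It begins $q,q^2,q^3$ and satisfies $d_l^*=qd_{l-1}^*+d_{l-2}^*$ for $l\ge4$. Hence $d_l^*\ge qF_l/2\ge c_l/2$.

If $d_m^*<\kappa$, take $k=m$ and all multipliers equal to $q$. Then $D-1\le12d_k$ by (5).

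Otherwise, let $k$ be the first index with $d_k^*\ge\kappa$. Take $q_i=q$ for $i<k$, and the least $q_k$ for which $d_k\ge\kappa$. By (5), $d_k/q_k\le6\kappa$, so $\kappa\le d_k\le7\kappa$. Then
$$D-1\le12d_k+(m-k+1)K=O\big((m-k+1)d_k\big).$$

Either way $Cd_k\le K/2$, and Lemma 3 gives $\mathbb EX\ge(m-k+1)d_k/256=\Omega(D)$.

*Case 3 ($K\ge14C$ and $m>K$).* Start from the instance of Case 2 with $K$ types and $q=1$. Under the conditions of Lemma 3, it has $\Omega(D(K,K,1))$ changed users. This is $\Omega(K^2)$, since $F_i\ge K$ for $i>2\lceil\log_2K\rceil$.

Raise the supply of type 1 from $K_1$ to $K$. Add a type 0 with supply $K-K_1$, and $512K$ users who each request one instance of type 0 and one of type 1. Add to the definition of good times that at least $K$ of the new users arrive by $\theta_0$. The expected number is $4K$, so by Chebyshev's inequality the times are still good with probability at least $1/4$. The second part of Lemma 3 holds by the same proof, with the first $K-K_1$ new users added to both sets $W^b$. The other new users are blocked by type 0.

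Take $M=\lfloor m/(K+1)\rfloor$ copies of this instance that share only the user $x$, leaving any further types unused. User $x$ requests one instance of type 1 in every copy. In each copy at most $513K$ other users request type 1, one instance each. Put $\tau=M^{-1/K}/(1026e)<\theta_0$. The probability that $K$ of those users arrive by time $\tau$ is at most
$$\binom{513K}{K}\tau^K\le(513e\tau)^K\le\frac1{2M}.$$

Fix one copy, and consider three independent events: $x$ arrives before $\tau$; this copy has good times; and no other copy receives $K$ requests for type 1 from its users by time $\tau$. They hold together with probability at least $\tau/8$. In that case no other copy blocks $x$, so the fixed copy behaves as it does alone. Summing over the copies gives
$$\mathbb EX=\Omega(M\tau K^2)=\Omega\big((MK^2)^{1-1/K}\big).$$
Finally, $MK^2\ge mK/4\ge D/8$. ∎

The lower bound also holds for any other distribution on orders that is independent of the requests. Assigning the users' roles at random makes the order uniform, so some assignment gives at least the same expectation.

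## 6 Consequences for Private Pricing

As in [1], the string $r$ is now fixed. Let $\epsilon^*$ be the least value for which the price vector selected by (1) is $(\epsilon^*,0)$-differentially private.

**Theorem 4.** *Let all supplies equal $K$, and let the number of users be sufficiently large. For every $r$,*
$$\frac{\epsilon(D-1)}{12mq}\le\frac{\epsilon L}{4mq}\le\epsilon^*\le\frac{2\epsilon(D-1)}{mq}.$$

*Proof.* At a fixed $\rho$, changing one bid removes at most one candidate and inserts at most one. By Theorem 1 the revenue changes by at most $2V(D-1)$, which gives the upper bound.

For the lower bound, take the instance of Lemma 2(b) with $k$ attaining $L$, and raise its supplies to $K$ as described there. Place its users in the order that $r$ gives for $\rho^*=(V,\dots,V)$. All of them bid $V$ per instance, and any further users request nothing. Form the neighboring profile by emptying the request of $x$.

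Both profiles have revenue $0$ at $\rho=\mathbf 0$, and their revenues at $\rho^*$ differ by $VL$. Their output distributions $P$ and $P'$, suitably named, therefore satisfy
$$\frac{P(\rho^*)}{P'(\rho^*)}\cdot\frac{P'(\mathbf 0)}{P(\mathbf 0)}=\exp\Big(\frac{\epsilon L}{2mq}\Big).$$
The left side is at most $e^{2\epsilon^*}$. Lemma 2(c) gives the remaining inequality. ∎

The twenty users of Section 3.2 already give $\epsilon^*\ge500\epsilon/240>2\epsilon$. So Theorem 2 of [1], which asserts $\epsilon^*\le\epsilon$, is false as stated. Replacing $mqV$ by $2V(D-1)$ in (1) restores it, at a cost in revenue. The next theorem shows that a cost of order $VD$ cannot be avoided by choosing prices differently.

**Theorem 5.** *Let $V$ be even, and let the same order be used at every price vector. There are supplies $K_i\le K$ and two neighboring profiles with the following property. For every $(\epsilon,\delta)$-differentially private choice of $\rho$, the expected revenue on one of the profiles falls short of $\max_\rho REV(\mathbf B,\rho)$ by at least*
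$$e^{-\epsilon}(1-\delta)\,V(D-1)/12 .$$

*Proof.* Take the instance of Lemma 2(b) with $k$ attaining $L$, with all bids equal to $V$. For each type $i\ge k$, append $c_k$ users who each request one instance of it and bid $V/2$. The two profiles differ in whether the request of $x$ is emptied.

The original users are candidates at all prices, so the revenue is a sum of terms that each depend on one price $\rho_i$. In one profile, each type $i\ge k$ yields $c_k\rho_i$. In the other, it yields $c_k\rho_i$ if $\rho_i\le V/2$, and nothing otherwise.

Let $\pi_i$ and $\pi_i'$ be the probabilities of $\rho_i\le V/2$ on these two profiles. The two expected shortfalls sum to at least
$$\frac{c_kV}{2}\sum_{i\ge k}(\pi_i+1-\pi_i').$$
Privacy gives $\pi_i'\le e^\epsilon\pi_i+\delta$, so $\pi_i+1-\pi_i'\ge e^{-\epsilon}(1-\delta)$. One shortfall is therefore at least $e^{-\epsilon}(1-\delta)VL/4$, and Lemma 2(c) completes the proof. ∎

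Once $m$ exceeds a suitable constant multiple of $\log K$, we have $D=\Theta(mK)$. For constant $\epsilon$ and $\delta<1$, the loss is then a constant fraction of $mKV$, the largest possible revenue.

## 7 Conclusion

One user can change exactly $D$ outcomes of the greedy rule in the worst case, and a random order reduces this to $\Theta(D^{1-1/K})$ in expectation. Randomization gives a bound independent of $m$ only for unit supplies, and it gains only a constant factor once $K\ge\log_2 m$. The one-change theorem for graphs nevertheless extends to hypergraphs, provided the inserted edge is at most one vertex smaller than the largest edge.

We have not optimized the constant $\gamma$. Our privacy bounds treat $r$ as fixed, and we leave open the privacy level of DPCA when $r$ is kept secret and averaged over.
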